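# A nearly instance-optimal method for the largest zero of a real-rooted polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work, a multipoint method based on weighted means of the zeros is given for enclosing the largest zero of a real-rooted polynomial in an interval of length $\varepsilon$. The cost is the number of evaluations of the polynomial and its successive derivatives, in exact arithmetic. The method is compared with all deterministic methods that never give a wrong enclosure for a real-rooted polynomial. On every monic polynomial with zeros in $[0,1/2]$, it costs at most $C(\log\log(1/\varepsilon))^3$ times as much as the best such method for that polynomial. The constant $C$ does not depend on the degree, the multiplicities or the spacing of the zeros. A factor of order $\log\log(1/\varepsilon)$ is shown to be unavoidable.

*Keywords:* Variants of Newton's method; Real-rooted polynomials; Multiple and clustered roots; Weighted means; Instance optimality

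## 1. Introduction

Many root-finding methods are designed to improve on the classical Newton's (CN) method

$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)},\qquad n=0,1,2,\ldots. \tag{1}$$

Extending [2,3], Zhou [1] replaced the derivative in (1) by a power mean of two derivative values. The resulting power mean Newton's (PN) methods are all cubic at simple zeros. In the tests of [1], however, their iteration counts range from two to several hundred, and none of them wins on every problem. This raises a question that the order of convergence cannot answer: is there one method that is almost as good as every other method on each separate problem?

For the question to make sense, a method must know when to stop, since otherwise a lucky guess wins. We therefore compare methods that return a guaranteed enclosure. For the largest zero of a real-rooted polynomial with zeros in $[0,1/2]$, we answer the question affirmatively, up to a factor $O((\log\log(1/\varepsilon))^3)$ in the number of evaluations. Any other known interval containing the zeros is reduced to this one by an affine change of variable.

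Earlier optimality results concern either the limit at a simple zero or the worst case over a class. The first kind includes the work of Brent, Winograd and Wolfe [4] and the conjecture of Kung and Traub [5], proved by Colbrook [6]. The second kind includes the minimax rates for concave functions in [7]. The closest work is that of Louis and Vempala [8], who find the largest zero of a real-rooted polynomial of degree $d$ with $O(\log d\log(1/\varepsilon))$ evaluations; see also [9,10]. Such a bound does not compare methods on a given polynomial, for which three evaluations may suffice. Comparison on each input is called instance optimality [11], and it has been studied for quadrature in [12]. We know of no earlier result of this kind for the present problem.

Section 2 gives the definitions and Section 3 the method. The main results, Theorems 4 and 5, are stated and proved in Section 4. Section 5 applies them to some test problems.

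## 2. Fundamental concepts

Let $\mathcal P_d$ be the set of monic polynomials of degree $d\ge1$ with only real zeros. The zeros of $f\in\mathcal P_d$ are $\beta=\lambda_1\ge\dots\ge\lambda_d$. We write $\log$ for the binary logarithm and $C$ for absolute constants. Throughout,

$$0<\varepsilon\le\tfrac14,\qquad H=\lceil\log(1/\varepsilon)\rceil+4,\qquad h=\lceil\log H\rceil .$$

Thus $16\cdot2^{-H}\le\varepsilon<32\cdot2^{-H}$ and $h=O(\log\log(1/\varepsilon))$.

**Definition 1.** A *method* knows $d$ and $\varepsilon$ and requests points one after another, by any deterministic rule based on the previous answers. The first request at $x$ returns $f(x)$, the second returns $f'(x)$, and so on. Each request is one *evaluation*. A request at a nonreal point is followed by one at its conjugate. All other computation is exact and free.

The method is *sound* if, whenever it stops on a polynomial in $\mathcal P_d$, it returns an interval of length at most $\varepsilon$ containing the largest zero.

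A method that uses only values of $f$ and $f'$, as the PN methods do, fits this convention at no more than twice its usual cost. In general, $k$ evaluations reveal exactly $f$ modulo $w$, where $w$ is the real monic polynomial of degree $k$ whose zeros are the requested points.

**Definition 2.** A real monic polynomial $w$ is a *certificate* for $f$ if the largest zeros of all $g\in\mathcal P_d$ with $g\equiv f\pmod w$ lie in one interval of length $\varepsilon$. The least degree of a certificate is denoted by $c(f,\varepsilon)$.

A sound method gives the same output on all polynomials with the same data, so it can stop only when it holds a certificate. Conversely, a method designed for $f$ can request a shortest certificate at once. Hence $c(f,\varepsilon)$ is *the least cost of any sound method on $f$*. Clearly $1\le c(f,\varepsilon)\le d$.

**Definition 3.** Let the zeros of $f$ lie in $[0,1/2]$ and put $r_i=\beta-\lambda_i$. The *shells* are

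$$S_j=(2^{-j-1},2^{-j}]\quad(1\le j<H),\qquad S_H=[0,2^{-H}].$$

A shell is *occupied* if it contains some $r_i$. Let $N(f,\varepsilon)$ be the least value of $\sum_j|T_j|$ over finite multisets $T_j\subset\overline{S_j}$ such that

$$\sum_{j=1}^H\ \sum_{i:\,r_i\in S_j}\ \prod_{t\in T_j}\bigl(2^j|r_i-t|\bigr)^2\le\frac1{100}. \tag{2}$$

For a minimal choice we put $\nu_j=|T_j|$. Then $\nu_j\ge1$ exactly when $S_j$ is occupied. The shell $S_H$ is always occupied, because $r_1=0$.

## 3. Description of the method

The method keeps finitely many real points $x$ with $f(x)\ne0$, each with an *order* $n(x)\ge1$. At such a point it knows $f(x),\dots,f^{(2n(x))}(x)$. To *raise* a point is to increase its order by one, a new point receiving order one. This costs at most three evaluations. A new point at which $f$ vanishes is not kept.

Let $V$ be the space of real rational functions that are bounded at infinity and have poles only at the kept points, of orders at most $n(x)$. Let $V_0$ be the subspace of those vanishing at infinity. Put $\|R\|^2=\sum_iR(\lambda_i)^2$ and

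$$\theta=\sup\left\{\frac{\sum_i\lambda_iR(\lambda_i)^2}{\|R\|^2}:\ R\in V_0,\ \|R\|>0\right\}, \tag{3}$$

$$\Theta=\sup E,\qquad E=\{x\in\mathbb R\text{ not kept}:\ R(x)^2\le\|R\|^2\text{ for all }R\in V\}. \tag{4}$$

The quotient in (3) is a weighted mean of the zeros, and $\beta\in E$. Therefore

$$\theta\le\beta\le\Theta\qquad\text{for every }f\in\mathcal P_d. \tag{5}$$

Initially $\theta=-\infty$ and $\Theta=+\infty$, and the enclosure can only shrink as $V$ grows.

Both bounds are determined by the data. Indeed, the Taylor coefficients of $f'/f$ at a kept point give $\sum_i(x-\lambda_i)^{-p}$ for $1\le p\le2n(x)$. By partial fractions, these sums and $d$ give the quadratic forms in (3) and (4).

The bounds themselves are classical: (3) is a Rayleigh–Ritz bound as in rational Krylov methods [13], and (4) is the Christoffel bound for a point mass [14]. The essential part of the method is the choice of points, which uses dyadic rounding as in Fenwick's trees [15].

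The *weighted mean* (WM) method repeats the following round.

1. Compute $\theta$ and $\Theta$. If $\Theta-\theta\le\varepsilon$, return $[\theta,\Theta]$.
2. If $\Theta-\theta>1$, raise the point $1$.
3. Otherwise let $F\ge0$ be the integer with $2^{-F-1}<\Theta-\theta\le2^{-F}$, and form the *depths*
$$m_v^-=2^v\left\lfloor\frac F{2^v}\right\rfloor,\qquad m_v^+=2^v\left\lceil\frac{F+4}{2^v}\right\rceil,\qquad v=0,\dots,h. \tag{6}$$
For each distinct depth $m$ in (6), raise the point
$$x_m=2^{-m}\bigl(\lfloor2^m\theta\rfloor+3\bigr). \tag{7}$$

By (5), the WM method is sound. In step 3 we have $F+4<H\le2^h$, so all depths lie in $[0,2^h]$, with $m_h^-=0$ and $m_h^+=2^h$.

## 4. Convergence analysis

**Theorem 4.** *Let $f\in\mathcal P_d$ have its zeros in $[0,1/2]$, and let $0<\varepsilon\le1/4$. Then:*

*(i) the WM method stops after at most $Ch^2N(f,\varepsilon)$ evaluations;*

*(ii) $C^{-1}c(f,\varepsilon)\le N(f,\varepsilon)\le Ch\,c(f,\varepsilon)$.*

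*Consequently, the cost of the WM method on $f$ is at most $C(\log\log(1/\varepsilon))^3$ times the cost of any sound method on $f$.*

**Theorem 5.** *Let $\varepsilon$ be sufficiently small and $d=\lceil\log\log(1/\varepsilon)\rceil$. For every sound method there is an $f\in\mathcal P_d$, with zeros in $[0,1/2]$ and $c(f,\varepsilon)\le4$, on which the method does not stop in fewer than $\frac12\log\log(1/\varepsilon)$ evaluations.*

### 4.1. The upper bounds

Fix minimal multisets $T_j$ in (2), and write $N=N(f,\varepsilon)$. In this subsection rational functions are written in the variable $y=x-\beta$, so the zeros of $f$ are $y=-r_i$. For $z>0$, define the *outer* and *inner* factors of shell $j$ by

$$O_{j,z}(y)=\prod_{t\in T_j}\frac{1+y/t}{(1-y/z)^{96}}\qquad(j<H,\ z\le48\cdot2^{-j}),$$

$$I_{j,z}(y)=\prod_{t\in T_j}\frac{y+t}{y-z}\qquad(z\ge2^{-j}).$$

They are bounded at infinity, and

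$$O_{j,z}\ge1\ \text{ on }[0,z),\qquad I_{j,z}\ge1\ \text{ on }(z,\infty). \tag{8}$$

**Lemma 6.** *Let $R$ be a product of one outer or inner factor for each shell $j\le n$. Then the sum of $R(-r_i)^2$ over the $r_i$ in these shells is at most $1/100$.*

**Proof.** Let $y=-r\le0$. In an outer factor $z\le96t$, so $(1+r/z)^{96}\ge1+r/t$, and the term of $t$ has modulus at most $|r-t|/(r+t)$. In an inner factor $t\le z$, and the term has modulus $|r-t|/(r+z)$. Both quantities are at most $1$ for all $r\ge0$, and at most $2^j|r-t|$ for $r\in S_j$. Now apply (2). □

We record a consequence. Let $R$ be as in the lemma, and suppose that $\widetilde R=R/(1-y/z)$ lies in $V_0$, with $z>0$ and $\|\widetilde R\|>0$. By (3), $\beta-\theta\le\sum_ir_i\widetilde R(-r_i)^2/\|\widetilde R\|^2$. Since $r/(1+r/z)^2\le\min(z,z^2/r)$, we get

$$\beta-\theta\le\max_{r_i\in S_j,\ j>n}r_i+\frac1{100\|\widetilde R\|^2}\ \max_{r_i\in S_j,\ j\le n}\min\left(z,\frac{z^2}{r_i}\right), \tag{9}$$

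where an empty maximum is zero.

Consider a round that reaches step 3. Call a depth $m$ *valid* if $\beta-\theta\le2^{-m}$. Every $m\le F$ is valid. For valid $m$, (7) gives

$$z_m:=x_m-\beta\in(2^{-m},\,3\cdot2^{-m}]. \tag{10}$$

Let $v(m)$ be the largest $v\le h$ such that $2^v$ divides $m$, and put

$$D(m)=97\sum_{j:\ |j-m|\le10\cdot2^{v(m)}}\nu_j .$$

For fixed $j$ and $v$, at most $21$ multiples of $2^v$ lie within $10\cdot2^v$ of $j$. Hence

$$\sum_{m=0}^{2^h}D(m)\le97\cdot21\,(h+1)N. \tag{11}$$

**Lemma 7.** *In every round that reaches step 3, there is a valid depth $m$ in (6) such that $x_m$ has previously been raised for depth $m$ fewer than $D(m)$ times.*

**Proof.** Suppose not. Then $V$ allows a pole of order $D(m)$ at $z_m$ for every valid $m$ in (6), and these orders add if two such points coincide.

Every function constructed below obeys two rules.

- A shell $j$ uses the pole $z_m$ only if $m$ is valid and $|j-m|\le10\cdot2^{v(m)}$.
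- There is at most one further simple pole. It is at a valid depth $m$ that has an occupied shell in this same range.

By the definition of $D(m)$, all these functions lie in $V$.

*Step 1: the outer shells.* For $j\le F$, take the largest $u$ with $m_u^-\ge j$ and assign $m=m_u^-$ to $j$. Then $u<h$ and $j>m_{u+1}^-\ge m-2^u$. For $F<j\le F+4$, assign $m=F$. In both cases $m$ is valid and $z_m\le48\cdot2^{-j}$. Let $R_0$ be the product of the factors $O_{j,z_m}$ over $j\le F+4$. Note that $R_0(0)=1$.

*Step 2: a valid depth beyond $F$.* Let $v_0\ge0$ be least such that an occupied shell $j$ satisfies $|j-F|\le6\cdot2^{v_0}$. Since $S_H$ is occupied, $v_0\le h$. We show that $m_{v_0}^+$ is valid.

Apply (9) with $R=R_0$, $n=F+4$ and $z=z_m$, where $m=m_{v_0}^-$. The further pole is allowed by the choice of $v_0$, and $\|\widetilde R\|\ge\widetilde R(0)=1$. If $v_0=0$, then

$$\beta-\theta\le2^{-F-5}+0.03\cdot2^{-F}\le2^{-F-4},$$

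as required.

If $v_0\ge1$, put $b=2^{v_0}\ge2$. By minimality, every occupied shell has $|j-F|>3b$. Thus $r_i\le2^{-F-3b-1}$ in the first maximum of (9), and $r_i>2^{-F+3b}$ in the second. Also $z\le3\cdot2^{-F+b-1}$. Hence

$$\beta-\theta\le2^{-F-3b-1}+\tfrac9{400}\,2^{-F-b}\le2^{-F-b-4}.$$

Since $m_{v_0}^+\le F+b+3$, this depth is again valid.

In particular $\beta-\theta\le2^{-F-4}$, so $2^{-F-2}<\Theta-\beta\le2^{-F}$. By (4), there is an $a\in(2^{-F-2},2^{-F}]$ such that

$$R(a)^2\le\|R\|^2\qquad\text{for all }R\in V. \tag{12}$$

*Step 3: the inner shells.* Let $v\in[v_0,h]$ be largest such that $m=m_v^+$ is valid. Put

$$n=m+2^v,\qquad \gamma=2^{m-n}\le\tfrac12,\qquad z=z_m.$$

To each shell with $F+4<j\le n$, assign the depth $m_u^+$, where $u\le v$ is largest with $m_u^+\le j$. This depth is valid, and $j-m_u^+\le2^u$. Let $R$ be the product of $R_0$ and the corresponding inner factors.

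By (10), the outer poles exceed $a$ and the inner poles, including $z$, are less than $a$. So $R(a)\ge1$ by (8). A further pole at $z$ is allowed, because $|m-F|\le4\cdot2^v$ and $v\ge v_0$.

Let $M$ be the sum of $R(-r_i)^2$ over the shells $j>n$. In these shells $r_i\le2^{-n-1}$, so $r_i/z\le\gamma/2$. Applying (12) and Lemma 6 to $R(y)\,y/(y-z)$ gives

$$1\le\frac1{100}+\frac{\gamma^2M}4,\qquad\text{so}\qquad M\ge3\gamma^{-2}.$$

In particular, some shell lies beyond $n$, and so $v<h$. For $\widetilde R=R/(1-y/z)$ we now have $\|\widetilde R\|^2\ge(4/5)^2M\ge\gamma^{-2}$. Thus (9) yields

$$\beta-\theta\le2^{-n-1}+0.03\cdot2^{-m}\gamma^2\le2^{-n}.$$

Since $m_{v+1}^+\le n$, the depth $m_{v+1}^+$ is valid. This contradicts the choice of $v$. □

**Proof of Theorem 4(i).** Suppose the point $1$ has order at least $N$. Then $V$ contains $R=\prod_jI_{j,z}$ with $z=1-\beta\ge1/2$. By Lemma 6 and (8), $\|R\|<1\le R(y)$ for $y>z$. Hence $\Theta\le1$, and also $\theta\ge0$. So step 2 raises a point in at most $N$ rounds.

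By (10), for each $m$ there are only two possible values of $x_m$ while $m$ is valid. By Lemma 7 and (11), at most $2\sum_mD(m)\le ChN$ rounds reach step 3. Each costs at most $6(h+1)$ evaluations. □

**Proof of the first inequality in Theorem 4(ii).** Evaluate $f(\beta)$. For each occupied shell, give the point $\beta+2^{-j}$ the order $96\nu_j$. This takes at most $CN$ evaluations. Let $g\in\mathcal P_d$ have the same data. Then $g(\beta)=0$, and $g$ does not vanish at the other evaluation points.

Let $a>\varepsilon$ be such that $\beta+a$ is not an evaluation point. For each occupied shell take $z=2^{-j}$, and use the outer factor if $z>a$ and the inner factor if $z<a$. The product $R$ satisfies $R(a)^2\ge1>\|R\|^2$. The sum $\|R\|^2$ is the same for $g$ as for $f$, so $g(\beta+a)\ne0$. Thus the largest zero of $g$ lies in $[\beta,\beta+\varepsilon]$. □

### 4.2. What a short certificate says about the zeros

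Let $w$ be a certificate of degree $k=c(f,\varepsilon)$. We now write polynomials in the variable $\zeta=x-\beta-\varepsilon$. The zeros of $f$ become $-\rho_i$, where $\rho_i=r_i+\varepsilon>0$. The only property of $w$ that we use is

$$\text{no }g\in\mathcal P_d\text{ with }g\equiv f\ (\mathrm{mod}\ w)\text{ has a positive zero.} \tag{13}$$

We first count the occupied shells. The proof uses the classical dominant-term criterion for real zeros (compare [16]).

**Lemma 8.** *The number $J$ of occupied shells is at most $320k$.*

**Proof.** If $r_i\in S_j$, then $2^{-j-1}\le\rho_i\le33\cdot2^{-j}$. Suppose $J>320k$, and take one zero from every twentieth occupied shell. After relabelling, we have $\rho_1<\dots<\rho_n$ with $n\ge16k$ and $\rho_{l+1}\ge10^4\rho_l$. Write

$$G=\prod_{l=1}^n(\zeta+\rho_l)=\sum_{p=0}^na_p\zeta^p,$$

and put $\sigma_0=\rho_1/100$ and $\sigma_p=100\rho_p$ for $p\ge1$. All $a_p$ are positive, and

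$$G(\sigma_p)\le1.03\,\sigma_p^{\,p}\prod_{l>p}\rho_l\le1.03\,a_p\sigma_p^{\,p}.$$

So on $|\zeta|=\sigma_p$, the moduli of the other terms of $G$ add up to at most $0.03$ times that of the $p$th term.

The vectors $u\in\mathbb R^n$ for which $w$ divides $\sum_{p<n}u_pa_p\zeta^p$ form a subspace of codimension at most $k$. The orthogonal projection onto its complement has trace at most $k$. Hence some $u$ in the subspace is within $\sqrt{k/n}\le1/4$ of a coordinate vector, say the one with index $p_0$.

The polynomial $\widetilde G=G-2\sum_{p<n}u_pa_p\zeta^p$ is monic and congruent to $G$. Its $p$th coefficient has modulus between $a_p/2$ and $3a_p/2$, so the $p$th term still dominates on $|\zeta|=\sigma_p$. By Rouché's theorem, each annulus $\sigma_{p-1}<|\zeta|<\sigma_p$ contains exactly one zero, which must be real. The coefficient with index $p_0$ is negative, so $\widetilde G(\sigma_{p_0})<0$ and $\widetilde G$ has a positive zero. Then $g=f\widetilde G/G$ contradicts (13). □

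Next we look inside the shells. The idea is to reflect two zeros to the positive axis and to restore the data by moving the others. By (13) this must fail, and the failure produces a rational function that is small near the zeros.

Call an index $i$ *free* if no zero of $w$ has modulus $\rho_i$. The moduli of the zeros of $w$ cut $(0,\infty)$ into at most $k+1$ intervals, which divide the free indices into *classes*.

**Lemma 9.** *Let $i\ne j$ belong to one class, and let $A$ be the set of the other free indices. There are a polynomial $P\ne0$ of degree less than $k$ and numbers $\rho_l'>0$, $l\in A$, such that $R=\zeta P/w$ is finite at each $-\rho_l'$ and*

$$\sum_{l\in A}\Bigl(\ln\frac{\rho_l'}{\rho_l}\Bigr)^2\le\frac1{k^2},\qquad\Bigl(\sum_{l\in A}R(-\rho_l')^2\Bigr)^{1/2}\le2\pi k\max_{|\zeta|\in\{\rho_i,\rho_j\}}|R(\zeta)|. \tag{14}$$

**Proof.** We work in the $k$-dimensional algebra $\mathcal A=\mathbb R[\zeta]/(w)$. By Hermite interpolation, a function that is holomorphic near the zeros of $w$ and commutes with conjugation defines an element of $\mathcal A$. With the principal logarithm, put

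$$\psi_\rho(\zeta)=\operatorname{Log}\frac{\rho+\zeta}{\rho-\zeta}\quad(|\zeta|<\rho),\qquad\psi_\rho(\zeta)=\operatorname{Log}\frac{\zeta+\rho}{\zeta-\rho}\quad(|\zeta|>\rho),$$

and let $\psi=\psi_{\rho_i}+\psi_{\rho_j}$. Each zero of $w$ lies inside both circles or outside both. Hence, in $\mathcal A$,

$$e^\psi=\frac{(\zeta+\rho_i)(\zeta+\rho_j)}{(\zeta-\rho_i)(\zeta-\rho_j)}.$$

For $s\in\mathbb R^A$ let $G(s)=\prod_{l\in A}(\zeta+e^{s_l})$, and let $s^0_l=\ln\rho_l$. Then $G(s^0)$ is invertible in $\mathcal A$. Consider the pairs $(s,\tau)$ with

$$0\le\tau\le1,\qquad|s-s^0|\le\tau/k,\qquad G(s)=G(s^0)e^{\tau\psi}\ \text{ in }\mathcal A,$$

where $|\cdot|$ is the Euclidean norm. They form a nonempty compact set. Choose one with $\tau$ maximal, and put $\rho'_l=e^{s_l}$. This gives the first bound in (14).

If $\tau=1$, replacing the factor $G(s^0)(\zeta+\rho_i)(\zeta+\rho_j)$ of $f$ by $G(s)(\zeta-\rho_i)(\zeta-\rho_j)$ contradicts (13). Thus $\tau<1$.

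Since $G(s)$ is invertible, no $-\rho_l'$ is a zero of $w$. The logarithmic derivative of $G$ at $s$ is the linear map

$$\Lambda:\mathbb R^A\to\mathcal A,\qquad\Lambda u=\sum_{l\in A}u_l\,\frac{\rho_l'}{\zeta+\rho_l'}.$$

Suppose that $\Lambda$ is onto and $\psi=\Lambda u$ with $|u|<1/k$. For small $\sigma>0$, the implicit function theorem gives points $s+\sigma u+O(\sigma^2)$ at which $G$ equals $G(s)e^{\sigma\psi}$. This contradicts the maximality of $\tau$.

So either $\Lambda$ is not onto, or $\psi$ lies outside the open convex set $\{\Lambda u:|u|<1/k\}$. In both cases there is a nonzero linear functional $\varphi$ on $\mathcal A$ with

$$|\varphi(\Lambda u)|\le|\varphi(\psi)|\qquad\text{for all }|u|\le1/k. \tag{15}$$

Every functional has the form $\varphi(X)=\sum\operatorname{Res}(XP/w)$, summed over the zeros of $w$, with $P$ real and $\deg P<k$. The residue theorem gives

$$\varphi\Bigl(\frac{\rho_l'}{\zeta+\rho_l'}\Bigr)=R(-\rho_l').$$

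For $\rho\in\{\rho_i,\rho_j\}$, the function $\psi_\rho P/w$ is $O(\zeta^{-2})$ at infinity, and its singularities at $\pm\rho$ are logarithmic. Therefore

$$\varphi(\psi_\rho)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\bigl(\psi_\rho^{\rm in}-\psi_\rho^{\rm out}\bigr)\frac Pw\,d\zeta .$$

The inner and outer boundary values differ by $\pm\pi\mathrm i$, so $|\varphi(\psi_\rho)|\le\pi\max_{|\zeta|=\rho}|R|$. Now (15) gives the second bound in (14). □

Lemma 9 gives a different function, and a different displacement of the zeros, for each pair. We combine them into one function without increasing the order of the degree. Put $q(\rho,t)=\min(\rho/t,t/\rho)$, with $q(\rho,0)=0$.

**Lemma 10.** *There is a product $B(\rho)=\prod_t(1-q(\rho,t))$ over at most $2k$ numbers $t\ge0$ such that*

$$\sum_{i=1}^dB(\rho_i)^4\le400k^3. \tag{16}$$

**Proof.** For a nonzero polynomial $P=a\prod_\xi(\zeta-\xi)$, put

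$$P^*(\rho)=|a|\prod_\xi\max(\rho,|\xi|),\qquad Q_P^\pm(\rho)=\prod_\xi\bigl(1\pm q(\rho,|\xi|)\bigr).$$

Then $Q_P^+Q_P^-\le1$, and $P^*Q_P^-\le|P(\zeta)|\le P^*Q_P^+$ on $|\zeta|=\rho$. We need the following comparison.

*If $P^*\le U^*$ on $(0,\infty)$, then*

$$P^*Q_P^+\le U^*Q_U^+\ \text{ everywhere},\qquad Q_P^-(\rho)\ge Q_U^-(\rho)\ \text{ wherever }P^*(\rho)=U^*(\rho). \tag{17}$$

To prove it, let $\mu(s)=\ln P^*(e^s)$. For $\omega>0$,

$$\mu(s+\omega)+\mu(s-\omega)-2\mu(s)=\sum_{\xi\ne0}\bigl(\omega-|s-\ln|\xi||\bigr)_+ .$$

The functions $\chi_\pm(x)=\pm\ln(1\pm e^{-x})$ satisfy $\chi_\pm''>0$ and $\chi_\pm(x)=\int_0^\infty(\omega-x)_+\chi_\pm''(\omega)\,d\omega$. Hence

$$\pm\ln Q_P^\pm(e^s)=\int_0^\infty\bigl(\mu(s+\omega)+\mu(s-\omega)-2\mu(s)\bigr)\chi_\pm''(\omega)\,d\omega,$$

where the value $+\infty$ is allowed. The lower sign gives the second part of (17). For the upper sign, $\int_0^\infty\chi_+''=1/2$, so adding $\mu(s)$ leaves an expression that is increasing in $\mu$. This gives the first part.

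Call a free index $i$ *marked* if, for some $j\neq i$ in its class, (14) holds with the maximum attained on $|\zeta|=\rho_i$. By Lemma 9, each class has at most one unmarked index. If no index is marked, take $B=Q_w^-$. It vanishes at every $\rho_i$ with $i$ not free, so (16) holds.

Otherwise, for each marked $i$ fix the corresponding $P_i$, $R_i$, $A_i$ and displaced zeros. Normalize so that $\max_{|\zeta|=\rho_i}|R_i|=1$.

The function $\max_i\ln P_i^*(e^s)$ is convex and piecewise linear, with integer slopes in $[0,k-1]$. Thus $\max_iP_i^*=U^*$ for some polynomial $U$ of degree less than $k$. There are at most $k$ linear pieces. On each of them $U^*$ coincides with a single $P_i^*$, because a convex function that touches an affine majorant at an interior point equals it on the whole interval. Put

$$B=Q_U^-Q_w^-,\qquad B_i=Q_{P_i}^-Q_w^-,\qquad W(\rho)=\frac{\rho\,U^*(\rho)}{w^*(\rho)}.$$

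For every marked $l$, the normalization of $R_l$ and the first part of (17) give

$$B(\rho_l)\le W(\rho_l). \tag{18}$$

Fix a piece on which $U^*=P_i^*$, and let $l\in A_i$ be marked with $\rho_l$ in this piece. Let $\rho_l'$ be the displaced value belonging to $i$, and put $\delta_l=|\ln(\rho_l'/\rho_l)|\le1/k$. As a function of $\ln\rho$, the quantity $\ln(\rho P_i^*/w^*)$ is $k$-Lipschitz. Therefore

$$|R_i(-\rho_l')|\ge\frac{\rho_l'P_i^*(\rho_l')}{w^*(\rho_l')}\,B_i(\rho_l')\ge e^{-1}W(\rho_l)B_i(\rho_l').$$

Also, $B_i$ is $2k$-Lipschitz in $\ln\rho$, so the second part of (17) gives

$$B(\rho_l)\le B_i(\rho_l)\le B_i(\rho_l')+2k\delta_l .$$

Multiplying by $B(\rho_l)\le1$ and using (18), we obtain

$$B(\rho_l)^2\le e\,|R_i(-\rho_l')|+2k\delta_l .$$

By (14), the sum of $B(\rho_l)^4$ over these $l$ is at most $(2\pi ek+2)^2$.

On each piece, at most two marked indices lie outside $A_i$. At most $k+1$ free indices are unmarked, and the indices that are not free contribute zero. The total is thus at most $k((2\pi ek+2)^2+2)+k+1\le400k^3$. □

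**Proof of the second inequality in Theorem 4(ii).** Write $B^2=\prod_{t\in T}(1-q(\rho,t))$ with a multiset $T$ of size at most $4k$. Put

$$b_j=\varepsilon+2^{-j}\le33\cdot2^{-j},\qquad\kappa_j=\sum_{t\in T}q(b_j,t).$$

Since $b_j/b_{j+1}\ge34/33$ for $j<H$, summing geometric series gives $\sum_j\kappa_j\le Ck$.

Let $r\in S_j$ and $\rho=r+\varepsilon$, so that $b_j/2\le\rho\le b_j$. Call $t$ *near* if $q(b_j,t)\ge1/4$. There are at most $4\kappa_j$ near values. For each of them let $\hat t$ be the point of $\overline{S_j}$ closest to $t-\varepsilon$. Then

$$1-q(\rho,t)=\frac{|\rho-t|}{\max(\rho,t)}\ge\frac{2^j|r-\hat t\,|}{132}.$$

For the other values, $q(\rho,t)\le2q(b_j,t)\le1/2$, so $1-q(\rho,t)\ge16^{-q(b_j,t)}$. It follows that

$$\prod_{t\text{ near}}2^j|r-\hat t\,|\le2^{C\kappa_j}B(\rho)^2 .$$

For an occupied shell, let $T_j$ consist of the points $\hat t$ and $\lceil C\kappa_j+\log(200k^{3/2})\rceil$ copies of the midpoint of $S_j$. Each copy contributes a factor of at most $1/2$, so (16) implies (2). Therefore

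$$N(f,\varepsilon)\le C\bigl(k+J\log(2k)\bigr).$$

If $k\le H$, Lemma 8 bounds the right side by $Ckh$. If $k>H$, the same bound follows from $J\le H$ and $H\log(2k)\le H\log(2H)+k$. This completes the proof of Theorem 4. □

All the comparison polynomials $g$ in this subsection have their zeros in $[-100,100]$, in the original variable. The final assertion of Theorem 4 therefore also holds against methods that are sound only for such polynomials.

### 4.3. A double logarithm is necessary

The following proof adapts the perturbation argument of [4,5].

**Proof of Theorem 5.** We may assume $d\ge11$. Let

$$f_0=\Bigl(x-\frac38\Bigr)\prod_{i=1}^{d-1}\Bigl(x-\frac i{d^2}\Bigr).$$

Let $\mathcal U$ consist of the real polynomials $f_0+p$ with $\deg p<d$ and $|p|\le d^{-5d}$ on the unit disc. Apply Rouché's theorem on the circles of radius $1/(3d^2)$ about the zeros of $f_0$. It shows that every $f\in\mathcal U$ has $d-1$ zeros in $(0,1/d)$ and one zero $\beta\in(1/4,1/2)$.

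For such an $f$, the polynomial $(x-\beta)(x-1)^3$ is a certificate. Indeed, its data show that $\beta$ is a zero, and they determine $\sum_i\lambda_i^2/(1-\lambda_i)^2$. The zeros other than $\beta$ contribute less than $1/9$ to this sum, so none of them can exceed $1/4$. Hence $c(f,\varepsilon)\le4$.

Put $\Delta_0=d^{-5d-1}$ and $\Delta_{i+1}=\Delta_i^2/12$. We answer the requests $x_1,x_2,\dots$ from a current polynomial $f$, initially $f_0$, with current largest zero $\beta$. Let $w_i=\prod_{l\le i}(x-x_l)$. For $i<d$, *move $i$* replaces $f$ by

$$f-\frac{f(\beta')}{w_i(\beta')}\,w_i,\qquad\beta'=\beta+\Delta_i .$$

It preserves the first $i$ answers and puts a zero at $\beta'$. We make this move before answering $x_{i+1}$ if $|\beta-x_{i+1}|<\Delta_i/2$. No move occurs between two conjugate requests, so $f$ remains real.

When $x_{i+1}$ is answered, its distance from $\beta$ is at least $\Delta_i/2$. Later moves leave this distance at least $\Delta_i/4$. Also $|f(\beta')|\le\Delta_i$ as long as $f\in\mathcal U$. On the unit disc, move $i$ therefore changes $f$ by at most

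$$\Delta_i\prod_{l=0}^{i-1}\frac{12}{\Delta_l}=\Delta_0 .$$

There are at most $d$ moves. By induction $f$ stays in $\mathcal U$, and each $\beta'$ is its new largest zero.

If the method needs $d$ or more evaluations on the resulting polynomial, we are done. If it stops after $k<d$ evaluations, move $k$ gives a second polynomial with the same data. Soundness then requires

$$\varepsilon\ge\Delta_k=12(\Delta_0/12)^{2^k}.$$

Thus $k\ge\log\log(1/\varepsilon)-O(\log d)$, which proves the theorem. □

## 5. Test problems

We apply the results to the following polynomials, all with zeros in $[0,1/2]$:

(a) $(x-\beta)^d$;

(b) a polynomial with at most $s$ distinct zeros, of any multiplicities and spacing;

(c) a polynomial whose zeros different from $\beta$ are at most $\beta-\delta$, where $0<\delta\le1/2$;

(d) $(x-\frac12)\prod_{i=1}^{d-1}(x-\frac12+2^{-i})$, with $d\le H$;

(e) an arbitrary polynomial.

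The entries of Table 1 are proved bounds, not machine experiments. The method is not told which case it is given.

**Table 1.** Bounds for the test problems

| $f$ | $N(f,\varepsilon)$ | Evaluations used by WM |
|---|---|---|
| (a) | $1$ | $O(h^2)$ |
| (b) | at most $s$ | $O(sh^2)$ |
| (c) | $O(\log(1/\delta)\log 2d)$ | $O(h^2\log(1/\delta)\log2d)$ |
| (d) | $d$ | $O(dh^2)$ |
| (e) | $O(\log(1/\varepsilon)\log2d)$ | $O(h^2\log(1/\varepsilon)\log2d)$ |

For (a), (b) and (d), let $T_j$ consist of the distinct $r_i$ in $S_j$. For (c) and (e), use $\lceil\frac12\log(100d)\rceil$ copies of the midpoint of each occupied shell.

In case (a), three evaluations at $1$ form a certificate. They show that the arithmetic mean and the square mean of the numbers $1/(1-\lambda_i)$ are equal. In contrast, a PN step multiplies the error by

$$1-\frac1{d\,m_\alpha\bigl(1,(1-1/d)^{d-1}\bigr)}\in\Bigl(1-\frac ed,\ 1-\frac1d\Bigr)\qquad(d\ge3),$$

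where $m_\alpha$ is the power mean with exponent $\alpha$. Started at $1$, the CN method and every PN method thus take of the order of $d\log(1/\varepsilon)$ steps.

In case (d), Lemma 8 shows that every sound method needs at least $d/320$ evaluations, even one designed for this polynomial. In case (e), our bound exceeds the worst-case bound of [8] by the factor $h^2$.

## 6. Conclusion

For enclosing the largest zero of a polynomial with all zeros in $[0,1/2]$, one method is within a factor $O((\log\log(1/\varepsilon))^3)$ of every sound method on every input, uniformly in the degree. The least possible cost on each input is described, up to a factor $O(\log\log(1/\varepsilon))$, by the geometry of its zeros. Theorems 4 and 5 place the best exponent of $\log\log(1/\varepsilon)$ between $1$ and $3$, and its value remains open. The effect of rounding errors and the arithmetic cost of computing (3) and (4) have not been analysed here.
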